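# Piecewise Affine Belief Aggregation Is Inaccurate or NP-Hard in One-Sided Partially Observable Stochastic Games with Three or More States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limits of belief aggregation in zero-sum, one-sided, partially observable stochastic games (POSGs). Hammar and Alpcan approximate such a game by an aggregate game on finitely many representative beliefs, bound the resulting error, and remark that each Shapley backup is a linear program. We show that accuracy and tractability are incompatible for a broad class of aggregation schemes. Fix $n\ge3$ states, a discount factor $\gamma$, and a scheme that does not depend on the game and is either piecewise affine, or continuous and interpolating. Suppose its worst-case error for rewards in $[0,1]$ is below $E_n/(1-\gamma)$, where $E_n=\max\{1/128,\,1-O(n^{-1/12})\}$. Then some aggregate game has no value, and a single backup is NP-hard to approximate within a constant that depends on the scheme and on $\gamma$. The threshold is independent of the number of representative beliefs and tends to the trivial error bound as $n$ grows. For nearest-neighbor aggregation, hardness holds with two states and at the scale of the known error bound.

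## Introduction

Security and pursuit problems often involve a defender who must act on a belief and an opponent who knows the true state. One-sided POSGs model this asymmetry. Their value function is defined on a continuum of beliefs, so practical methods work with finitely many of them.

When there is no opponent, a standard way of doing so is aggregation. One fixes representative beliefs and interpolation weights, and solves a finite Markov decision problem (Lovejoy 1991; Bertsekas 2012; Li, Hammar, and Bertsekas 2025). Hammar and Alpcan (2026) carry this idea over to games in their method SAB, Shapley iteration with aggregated beliefs. They prove an error bound of the type of Tsitsiklis and Van Roy (1996) and show that the error vanishes under grid refinement. Their Remark 2 states that an iteration requires one linear program per representative belief.

Games introduce a difficulty here. The informed player's mixed action moves the posterior continuously, so the stage problem depends on the *shape* of the interpolant. Heuristic search value iteration (HSVI) keeps this problem linear by using lower convex hulls, whose weights depend on the current values (Horák et al. 2023). In this paper, we ask whether some choice of fixed weights can do the same. Our contributions are as follows.

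- We show that the default nearest-neighbor scheme of SAB is NP-hard with two states, at every resolution. It is even hard to tell whether its error is near the largest or the smallest possible value.
- We prove that, for $n\ge3$, no fixed piecewise affine or continuous interpolating scheme repairs this. Either its error is at least $E_n/(1-\gamma)$, or its aggregate games can lack a value and are NP-hard to solve.
- We show that $E_n$ is asymptotically optimal, and that the restriction to these schemes cannot simply be dropped from the statement about values.

The closest earlier obstruction that we know of comes from numerical analysis. Choné and Le Meur (2001) show that convex piecewise linear functions on many families of meshes cannot approximate all convex functions; see also Aguilera and Morin (2009). Like them, we use the signs of gradient jumps. Our bound allows arbitrary meshes, exploits the linearity of aggregation instead, and approaches the trivial error in high dimension. The matrix used for three states is the reduction map of entanglement theory (Horodecki and Horodecki 1999). The informed player's stage problem is related to mixture selection, where hardness is known for particular objectives (Cheng et al. 2015). Our reduction must instead work for whichever interpolant the scheme produces.

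## One-Sided POSGs and Their Aggregate Belief Games

We use the model of Hammar and Alpcan (2026). The states are $\mathcal S=\{1,\dots,n\}$, and $B$ is the simplex of beliefs, with vertices $e_i$. Actions and observations are finite. Transitions have probabilities $p_{ss'}(a^1,a^2)$, observations have probabilities $p(o\mid s',a^1,a^2)$, and rewards lie in $[0,1]$. Player 1 maximizes and sees only its own actions and the observations. Player 2 minimizes and sees the state and the entire past. The discounted value function is $V^\star$.

A *scheme* $\Phi$ consists of a finite set $\mathcal B\subset B$ and a probability vector $(\phi_{bx})_{x\in\mathcal B}$ for each $b\in B$. We write $\Phi\mathcal V(b)=\sum_x\phi_{bx}\mathcal V(x)$. For stage strategies $\mu_1\in\Delta(\mathcal A_1)$ and $\mu_2:\mathcal S\to\Delta(\mathcal A_2)$, the stage payoff at $x\in\mathcal B$ is

$$Q_{\mathcal V}(x,\mu_1,\mu_2)=\mathbb E\{r(s,a^1,a^2)+\gamma\,\Phi\mathcal V(b')\},$$

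where $s\sim x$ and $b'$ is the Bayesian posterior of the next state given $a^1$ and $o$. Define

$$H\mathcal V(x)=\sup_{\mu_1}\inf_{\mu_2}Q_{\mathcal V},\qquad \overline H\mathcal V(x)=\inf_{\mu_2}\sup_{\mu_1}Q_{\mathcal V}.$$

Both operators are monotone $\gamma$-contractions. We denote their fixed points by $\mathcal V^\star$ and $\overline{\mathcal V}^\star$, and say that the aggregate game *has a value* if they agree. SAB iterates the *backup* $H$ and returns $\tilde V=\Phi\mathcal V^\star$.

We consider two classes of schemes.

- A scheme is *piecewise affine* if finitely many relatively open sets cover $B$ up to a null set, and $\phi$ is affine in $b$ on each. Examples are barycentric interpolation on any triangulation and hard aggregation whose cells have null boundaries.
- A scheme is *continuous interpolating* if $\phi$ is continuous and $\phi_{xx}=1$ for all $x\in\mathcal B$. The latter condition is part of the framework of Li, Hammar, and Bertsekas (2025).

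It will suffice to measure accuracy on *static* games, in which the state never changes, nothing is observed, and Player 2 has one action. Such a game has $V^\star=f/(1-\gamma)$, where $f$ belongs to the set $\mathcal F$ of finite maxima of linear functions with coefficients in $[0,1]$. With $P=(\phi_{xy})_{x,y\in\mathcal B}$, SAB returns

$$(1-\gamma)\tilde V=\Psi f,\qquad \Psi=(1-\gamma)\Phi(I-\gamma P)^{-1}.\tag{1}$$

The operator $\Psi$ is again a scheme. It is piecewise affine if $\Phi$ is, and it equals $\Phi$ if $\Phi$ is interpolating. We set

$$\mathrm{err}=\sup_{f\in\mathcal F}\|\Psi f-f\|_\infty\le1 .$$

The worst-case value of $\|\tilde V-V^\star\|_\infty$ over all games is thus at least $\mathrm{err}/(1-\gamma)$. Our main result is the following.

**Proposition 1.** *Let $E_n=\max\{1/128,\,1-Cn^{-1/12}\}$, where $C$ is a sufficiently large absolute constant. Fix $n\ge3$, $\gamma\in(0,1)$, and a piecewise affine or continuous interpolating scheme with $\mathrm{err}<E_n$. There is $\kappa>0$, depending only on the scheme and $\gamma$, such that:*

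*(a) Some $n$-state game satisfies $\overline{\mathcal V}^\star\ge\mathcal V^\star+\kappa$ at every representative belief.*

*(b) Given an $n$-state game, it is NP-hard to approximate $\mathcal V^\star(x)$ within $\kappa$, for any fixed $x\in\mathcal B$. The same holds for the single backup $H\mathcal V(x)$, for a suitable fixed $\mathcal V$.*

*Proof.* By Prop. 4 below, some $f\in\mathcal F$ has an image $\Psi f$ that agrees almost everywhere with neither a convex nor a concave function. Both classes of schemes are continuous almost everywhere, so Prop. 3 applies. □

## Hardness of Nearest-Neighbor Aggregation

We begin with the default scheme of SAB, for which the hardness can be located exactly. Label two states $0$ and $1$, and identify a belief with the probability of state $1$. The representative beliefs are $0,1/\rho,\dots,1$, and each belief is rounded to a nearest one.

Call a game a *reset game* if the reward is $r=s$, Player 1 has one action, and the law of $(o,s')$ depends only on the action of Player 2. Let

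$$W^\star=\min_\mu\Pr(s'=1),\qquad W=\inf_\mu\mathbb E\{\text{rounded posterior}\},$$

where $\mu$ ranges over the mixed actions of Player 2. Substitution in the Shapley equations gives

$$V^\star(b)=b+\frac{\gamma W^\star}{1-\gamma},\qquad \mathcal V^\star(x)=x+\frac{\gamma W}{1-\gamma}.$$

Put $\tau=1/(2\rho)$. Since $|W-W^\star|\le\tau$, we have $|\mathcal V^\star(x)-V^\star(x)|\le E$, where $E=\gamma\tau/(1-\gamma)$. For these games, $E$ is at least $\gamma/2$ times the bound in Prop. 4 of Hammar and Alpcan (2026).

**Proposition 2.** *Fix $\rho\ge1$, $\gamma$, and a rational $\eta\in(0,1/9)$. It is NP-hard to distinguish reset games with $\mathcal V^\star(x)-V^\star(x)\le-(1-9\eta)E$ from those with $\mathcal V^\star(x)-V^\star(x)\ge(1-9\eta)E$.*

*Proof.* Given a graph on $N$ vertices and an integer $k$, it is NP-hard to distinguish independence number at least $k$ from at most $\eta k$ (Arora and Safra 1998). Let the actions and the observations be the vertices. Set $K=2N/\eta$ and $\beta=\eta^2\tau/(N(K+2))$. Under action $u$, let

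$$\Pr(o=v)=(1-\eta)\mathbf 1_{u=v}+\eta/N,$$

$$\Pr(o=v,\,s'=1)=\tau\Pr(o=v)+\beta\,(\mathbf 1_{u=v}+K\mathbf 1_{u\sim v}-2/k).$$

Every posterior, and hence $W^\star$, lies in $[(1-\eta)\tau,(1+\eta)\tau]$. Under a mixed action $\mu$, the posterior after $v$ is rounded to $0$ if

$$\mu_v+K\sum_{u\sim v}\mu_u<2/k,$$

and to $2\tau$ if the reverse strict inequality holds.

If $\mu$ is uniform on an independent set of size $k$, then every observation in that set is rounded to $0$. Hence $W\le2\eta\tau$ and $W-W^\star\le-(1-3\eta)\tau$.

Suppose instead that the independence number is at most $\eta k$. For any $\mu$, let $D$ be the set of observations rounded to $0$. Each $v\in D$ has $\mu_v\le2/k$, and those with $\mu_v>2/(Kk)$ form an independent set. Thus $\mu(D)\le2\eta+2N/(Kk)\le3\eta$, and $\Pr(o\in D)\le4\eta$. It follows that $W\ge2\tau(1-4\eta)$ and $W-W^\star\ge(1-9\eta)\tau$. □

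**Remark 1.** *The backup of $\mathcal V(x)=x$ is $x+\gamma W$, and $W^\star$ is easy to compute. Unless P = NP, the operator $H$ therefore cannot be evaluated by linear programs constructed in polynomial time. This corrects Remark 2 of Hammar and Alpcan (2026), read as a statement about their operator (9). Their error bound is unaffected. We make no claim about their implementation.*

## Turning Mixed Curvature into Hardness

A bounded measurable function $g$ on $B$ agrees almost everywhere with a convex function if and only if

$$\int g\,\partial_v^2\chi\ge0\tag{2}$$

for every direction $v$ in $B$ and every smooth probability density $\chi$ with compact support in the interior of $B$. This follows by mollification. We call $g$ *mixed* if neither $g$ nor $-g$ satisfies this condition. Being mixed is preserved under small uniform perturbations.

We first show that a mixed interpolant can imitate both $t^2$ and $-t^2$. A *probe* is a finite list of rational probabilities $w_j$ and rational beliefs $b_j^+,b_j^-$. Applied to a hidden sign $z$, it draws $j$ with probability $w_j$, announces $j$, and draws the next state from $b_j^z$. If Player 1's conditional mean of $z$ is $t$, then the expected value of $g$ at the posterior is

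$$J(t)=\sum_jw_j\,g\Big(\tfrac{1+t}2b_j^++\tfrac{1-t}2b_j^-\Big).$$

**Lemma 1.** *Let $g$ be bounded, mixed, and continuous almost everywhere. For each $\sigma\in\{+1,-1\}$ and $\xi>0$, there are a probe, a constant $c$, and $\lambda>0$ such that*

$$|J(t)-c-\sigma\lambda t^2|\le\xi\lambda\qquad\text{for all }t\in[-1,1].$$

*Proof.* Choose $\chi$ and a rational $v$ with $\sigma\int g\,\partial_v^2\chi>0$. The function $K(t)=\int g(b+tv)\chi(b)\,db$ is smooth near $0$, and $\sigma K''(0)>0$. For small rational $\delta$,

$$\tfrac12\big(K(\delta t)+K(-\delta t)\big)=K(0)+\sigma\lambda t^2+O(\delta^4),\qquad\lambda=\tfrac12|K''(0)|\delta^2 .$$

Fix $\delta$ so that the remainder is at most $\xi\lambda/2$.

Next, replace the integral defining $K$ by a Riemann sum over a rational grid $\{b_j\}$. The function $g$ is Riemann integrable, so its total oscillation over a grid tends to zero with the mesh, uniformly over translates of the grid. The sums therefore converge uniformly in $t$. For a fine grid, with weights normalized and rounded to rationals, the additional error is at most $\xi\lambda/2$. Split each weight equally between the pairs $(b_j+\delta v,\,b_j-\delta v)$ and $(b_j-\delta v,\,b_j+\delta v)$. □

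**Proposition 3.** *Let $\phi$ be continuous almost everywhere, and suppose that $\Psi f$ is mixed for some $f\in\mathcal F$. Then conclusions (a) and (b) of Prop. 1 hold.*

*Proof.* We may assume that $f$ comes from rational rewards $r(s,a^1)$. For a small rational $\eta>0$, define

$$\mathcal U=(I-\gamma(1-\eta)P)^{-1}f,\qquad g=\Phi\,\mathcal U.$$

By (1) and continuity in $\eta$, the function $g$ is mixed. Moreover, $\mathcal U(x)=f(x)+\gamma(1-\eta)g(x)$ for $x\in\mathcal B$.

*Embedding a test.* A *test* specifies actions $a'$ for Player 1, actions $a$ for Player 2, a reward $r_0(a',a)$, and a law of $(o,s')$ given $a$. Its payoff under mixed actions is

$$W(\mu',\mu)=\mathbb E\{r_0+\gamma\,g(\text{posterior})\}.$$

Write $w=\sup_{\mu'}\inf_\mu W$ and $\bar w=\inf_\mu\sup_{\mu'}W$.

We build a game from the test. Player 1 chooses $a^1$, $a'$, and a bit $\theta$. Player 2 chooses $a$ and a sign $d$. If $\theta=0$, the state is unchanged and nothing is observed. If $\theta=1$, the pair $(o,s')$ is drawn from the test. Both kernels have the form required by the model. The reward is

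$$r(s,a^1)+\theta\,r_0(a',a)+\Lambda d\,(\theta-\eta),$$

where $\Lambda\ge\sup|W|+\sup|g|$ is an integer.

Let $p=\Pr(\theta=1)$, and let $\mu'$ be the law of $a'$ given $\theta=1$. Only the marginal laws of $a$ and $d$ matter, and Player 2 can choose them freely. After optimizing over $a^1$, the stage payoff for $\mathcal V=\mathcal U+c$, with $c$ constant, is

$$f(x)+\gamma c+\gamma(1-p)g(x)+p\,W(\mu',\mu)+\Lambda\,\mathbb E\{d\}(p-\eta).$$

Minimizing over $d$ gives the penalty $-\Lambda|p-\eta|$, which makes $p=\eta$ optimal in $H$. Player 1 can also use $p=\eta$ in $\overline H$. Hence

$$H(\mathcal U+c)=\mathcal U+\gamma c+\eta w,\qquad\overline H(\mathcal U+c)\ge\mathcal U+\gamma c+\eta\bar w,$$

and so

$$\mathcal V^\star=\mathcal U+\frac{\eta w}{1-\gamma},\qquad\overline{\mathcal V}^\star\ge\mathcal U+\frac{\eta\bar w}{1-\gamma}.\tag{3}$$

In both tests below, the rewards are bounded in terms of the scheme and $\gamma$. Rescaling them to $[0,1]$ changes only $\kappa$.

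*Part (a).* The players choose signs $z'$ and $z$, with means $t'$ and $t$. Apply to $z$ a probe with $\sigma=-1$ and $\xi=1/4$. Let $r_0=\Lambda_0zz'$ for an integer $\Lambda_0\ge\lambda$. Then $W=\Lambda_0tt'+\gamma J(t)$.

Against any $t'$, Player 2 can choose $|t|=1$ with $tt'\le0$, so $w\le\gamma(c-3\lambda/4)$. Against any $t$, Player 1 obtains at least $\Lambda_0|t|+\gamma(c-\lambda t^2-\lambda/4)$, so $\bar w\ge\gamma(c-\lambda/4)$. Equation (3) now gives (a).

*Part (b).* There are constants $\beta_1>\beta_2$ for which it is NP-hard to distinguish 3-regular graphs on $N$ vertices with maximum cut $\mathrm{cut}\ge\beta_1N$ from those with $\mathrm{cut}\le\beta_2N$ (Berman and Karpinski 1999). Put

$$\Delta=\tfrac23(\beta_1-\beta_2),\qquad\Theta_0=72/\Delta,\qquad\xi=\frac{\Delta}{8(1+2\Theta_0)}.$$

Take probes of both signs with accuracy $\xi$ and coefficients $\lambda_+,\lambda_-$. Choose a rational $\pi\in(0,1)$ such that

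$$\Theta=\frac{(1-\pi)\lambda_+}{\pi\lambda_-}\in[\Theta_0,2\Theta_0].$$

None of these choices depends on the graph.

Orient the edges arbitrarily. In the test, Player 1 has one action, $r_0=0$, and Player 2 chooses a vertex $v$ and a sign $z$. One of two branches is then selected and announced.

1. With probability $\pi$, announce a uniformly random edge at $v$. Apply the negative probe to $z$ if $v$ is its tail, and to $-z$ otherwise.
2. With probability $1-\pi$, draw a hidden fair sign. Announce $v$ if it is positive, and a uniformly random vertex otherwise. Apply the positive probe to the hidden sign.

Let $m_v$ be the probability of choosing $v$, and let $\tau_v\in[-1,1]$ be the conditional mean of $z$. By Bayes' rule, the expected squared posterior means of the probed signs in the two branches are

$$X=\frac13\sum_{(u,v)}\frac{(m_u\tau_u-m_v\tau_v)^2}{m_u+m_v},\qquad Y=\frac12\sum_v\frac{(m_v-1/N)^2}{m_v+1/N},$$

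with $0/0=0$. Put $\lambda=\pi\lambda_-$. Lemma 1 gives a constant $c$, independent of the graph, such that

$$|W/\gamma-c+\lambda(X-\Theta Y)|\le\lambda\xi(1+\Theta)\le\lambda\Delta/8 .$$

For uniform $m$, we have $Y=0$. Since $X$ is convex in $\tau$, its maximum is then attained at a sign vector and equals $2\,\mathrm{cut}/(3N)$.

For general $m$, let $D=\sum_v|m_v-1/N|$. Each fraction in $X$ has partial derivatives in $m$ bounded by $3$ in absolute value, and each vertex lies on three edges. So $X$ differs from its value at uniform $m$ by at most $3D$. The Cauchy–Schwarz inequality gives $Y\ge D^2/4$, and $3D-\Theta D^2/4\le9/\Theta\le\Delta/8$. Consequently,

$$\Big|\frac w\gamma-c+\lambda\frac{2\,\mathrm{cut}}{3N}\Big|\le\frac{\lambda\Delta}4 .$$

The values of $w$ in the two cases are therefore separated by a fixed interval of length $\gamma\lambda\Delta/2$. The game has polynomial size, so (3) proves the hardness of approximating $\mathcal V^\star(x)$. The identity $H\mathcal U=\mathcal U+\eta w$ proves it for a single backup. Since $H$ is a contraction, $\mathcal U$ may be replaced by a fixed nearby rational vector. □

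## An Error Floor for Schemes Without Mixed Curvature

It remains to show that accurate schemes produce mixed interpolants. We call a function *piecewise linear* if it is continuous and affine on each cell of a finite polyhedral subdivision. The creases of such functions impose the following constraint.

**Lemma 2.** *Let $G_{ij}=G_{ji}$ be piecewise linear functions on an open convex set in $\mathbb R^d$, for $1\le i,j\le d$. Suppose $\sum\nu_i\nu_jG_{ij}$ is convex for every $\nu\in\mathbb R^d$. Then, for every smooth vector field $w$ and smooth compactly supported $\chi\ge0$,*

$$\sum_{i,j}\int G_{ij}\,\partial_i\partial_j(\chi w_iw_j)\ge0 .$$

*Proof.* Take a common subdivision. Across a facet with unit normal $\omega$, continuity forces the gradient of $G_{ij}$ to jump by $c_{ij}\omega$ for a scalar $c_{ij}$. The hypothesis makes $(c_{ij})$ positive semidefinite. After two integrations by parts, the left side becomes the sum over facets of $\int\chi\sum_{i,j}c_{ij}(w_i\omega_i)(w_j\omega_j)$, which is nonnegative. □

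For $T\subseteq\mathcal S$, let $\bar b_T$ be the uniform belief on $T$, and define

$$f_T(b)=\sum_{i\notin T}b(i)+\max_{i\in T}b(i)\in\mathcal F .$$

In the corresponding game, Player 1 names a state in $T$ and is paid unless the true state is a different member of $T$. Note that $f_T(\bar b_T)=1/|T|$.

If a scheme maps convex functions to convex functions, then it maps affine functions to affine functions. The mean of the representative belief assigned to $b$ is then $bM$, for a stochastic matrix $M$.

**Lemma 3.** *Let $n\ge3$. Let $\Psi$ be a scheme with piecewise linear weights that maps continuous convex functions to convex functions. Then:*

*(i) $\sup_{f\in\mathcal F}\|\Psi f-f\|_\infty\ge1/128$.*

*(ii) Some $T$ satisfies $\Psi f_T(\bar b_T)-f_T(\bar b_T)\ge1-O(n^{-1/12})$.*

*Proof of (i).* Denote the supremum by $\epsilon$. Let $u:B\to\mathbb R^2$ be the affine map that sends $e_1,e_2,e_3$ to equally spaced points on the unit circle and the other vertices to $0$. For a unit vector $\nu$, put $q_\nu=(\nu\cdot u)^2$. This function is the maximum of the affine functions $2a\,\nu\cdot u-a^2$ with $|a|\le1$, whose values lie in $[-3,1]$. Hence $\|\Psi q_\nu-q_\nu\|_\infty\le4\epsilon$.

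Let $h=|u|^2I-uu^{\mathsf T}$, so that $\nu^{\mathsf T}h\nu=q_{\nu^\perp}$. Restrict $G=\Psi h$ to the face spanned by $e_1,e_2,e_3$, using $u$ as coordinates. Then $G$ satisfies the hypothesis of Lemma 2, and $G-h$ has operator norm at most $4\epsilon$. On the other hand, $\sum_{i,j}\partial_i\partial_jh_{ij}=-2$. Lemma 2 with $w=(1,1)$ yields

$$2\int\chi\le\sum_{i,j}\int(G_{ij}-h_{ij})\,\partial_i\partial_j\chi\le4\epsilon\int\|\nabla^2\chi\|_*,$$

where $\|\cdot\|_*$ is the sum of the absolute eigenvalues.

By approximation, we may take $\chi=(1-4|u|^2)_+^2$, which is supported on the inscribed disk of the face. We have $\int\chi=\pi/12$. The tangential and radial eigenvalues contribute $2\pi$ and $10\pi/3$ to the last integral. Thus $\pi/6\le4\epsilon\cdot16\pi/3$, which is $\epsilon\ge1/128$.

*Proof of (ii).* We may assume that $n$ is large. Averaging $\Psi$ over permutations of the states preserves the hypotheses, and replaces $\Psi f_T(\bar b_T)$ by its average over sets of the same size. So we may also assume that $\Psi$ is symmetric. The off-diagonal entries of $M$ are then at most $1/(n-1)$.

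Extend all functions on $B$ homogeneously, with degree one, to $y\in\mathbb R_+^n$. Write $|y|=\sum_iy_i$ and define

$$s_{ij}(y)=\sqrt{y_iy_j},\qquad R(y)=\sum_j\sqrt{|y|\,y_j}\le\sqrt n\,|y| .$$

*Step 1: the function $\sum\nu_i\nu_js_{ij}+4R$ is concave for every unit vector $\nu$.* Differentiate twice in a direction $v$ at a positive $y$. Put

$$a_i=\sqrt{y_i},\qquad\zeta_i=\frac{v_i}{y_i}-\frac{\sum_jv_j}{|y|},\qquad A=\sqrt{|y|}\sum_ja_j\zeta_j^2 .$$

Then $s_{ij}''=-\tfrac14a_ia_j(\zeta_i-\zeta_j)^2$ and $R''=-A/4$. Furthermore,

$$\sum_{i,j}\nu_i\nu_js_{ij}''=-\tfrac12\Big(\sum_i\nu_ia_i\Big)\Big(\sum_j\nu_ja_j\zeta_j^2\Big)+\tfrac12\Big(\sum_i\nu_ia_i\zeta_i\Big)^2 .$$

Each of the two terms is at most $A/2$, by the Cauchy–Schwarz inequality and the bounds $|\nu_j|\le1$ and $a_j\le\sqrt{|y|}$. This proves the claim.

*Step 2: applying Lemma 2.* Let $g_{ij}=\Psi s_{ij}$, $g=g_{12}$, and $G=\Psi R$. These functions are concave, homogeneous, and nonnegative, and hence nondecreasing. By Step 1, Lemma 2 applies to $-g_{ij}-4\delta_{ij}G$ on the open orthant.

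Take $w_i=y_i$, and let $\chi$ be the density of a vector $Y$ of independent $\mathrm{Gamma}(\alpha,1)$ variables, where $\alpha=n^{-1/3}$. To justify this choice, multiply $\chi$ by $\prod_i\vartheta(\varepsilon\log y_i)$ for a smooth cutoff $\vartheta$, and let $\varepsilon\to0$. Dominated convergence applies because the functions grow at most linearly.

The functions $g_{ii}$ are linear and contribute nothing. Using $\partial_i(y_i\chi)=(\alpha-y_i)\chi$ and symmetry, we get

$$\begin{aligned}n(n-1)\,\mathbb E\{(Y_1-\alpha)(Y_2-\alpha)g(Y)\}&\le4\sum_i\mathbb E\{(1+\alpha-Y_i)\,Y_i\,\partial_iG(Y)\}\\&\le8\,\mathbb E\{G(Y)\}\le8\alpha n^{3/2}.\end{aligned}\tag{4}$$

The second inequality uses $\partial_iG\ge0$ and Euler's identity.

*Step 3: bounding $g$.* Let $X_1,X_2$ be standard exponential variables, independent of each other and of $Y$. The Gamma law satisfies $\mathbb E\{Y_1h(Y_1)\}=\alpha\,\mathbb E\{h(Y_1+X_1)\}$. The expectation on the left of (4) therefore equals

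$$\alpha^2\,\mathbb E\{g(Y+X_1e_1+X_2e_2)-g(Y+X_1e_1)-g(Y+X_2e_2)+g(Y)\}.$$

Jensen's inequality gives $g(y)\le\sqrt{(yM)_1(yM)_2}$, and we have $(yM)_i\le y_i+|y|/(n-1)$. For $y=Y+X_1e_1$, the two factors have means $O(1)$ and $O(\alpha)$. Hence $\mathbb E\{g(Y+X_1e_1)\}=O(\sqrt\alpha)$, and likewise for $X_2$. Since $g\ge0$, inequality (4) gives

$$\mathbb E\{g(Y+X_1e_1+X_2e_2)\}=O\Big(\sqrt\alpha+\frac1{\alpha\sqrt n}\Big)=O(n^{-1/6}).\tag{5}$$

*Step 4: the error on $f_T$.* Let $k=\lceil n^{1/12}\rceil$ and $T=\{1,\dots,k\}$. Since $\Gamma(\alpha)\le1/\alpha$,

$$\Pr(Y_i\ge1)\ge\alpha\int_1^\infty t^{-1}e^{-t}\,dt\ge\alpha/5 .$$

So with probability at least $1/2$, at least $k$ of $Y_3,\dots,Y_n$ exceed $1$. Independently, $X_1,X_2\ge1$ with probability $e^{-2}$. On both events, the argument of $g$ in (5) dominates the indicator of a $k$-element set containing $1$ and $2$. Monotonicity and symmetry imply $g(\mathbf 1_T)=O(n^{-1/6})$.

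Finally, $1-f_T\le\sum_{i<j\le k}s_{ij}$ on $B$. Therefore

$$1-\Psi f_T(\bar b_T)\le\binom k2\frac{g(\mathbf 1_T)}k=O(n^{-1/12}),$$

while $f_T(\bar b_T)=1/k$. □

**Proposition 4.** *Let $n\ge3$, and let $\Phi$ be piecewise affine or continuous interpolating. If no $\Psi f$ with $f\in\mathcal F$ is mixed, then $\mathrm{err}\ge E_n$.*

*Proof.* By scaling and uniform approximation, no continuous convex function has a mixed image. We also note that every vector in $\mathbb R^{\mathcal B}$ is the restriction of a difference of continuous convex functions. Indeed, for large $K$, the indicator of $x$ on $\mathcal B$ is the restriction of

$$\max\{K\|b\|_2^2,\ K(2x\cdot b-\|x\|_2^2)+1\}-K\|b\|_2^2 .$$

Suppose that $\Psi$ is piecewise affine. If $\Psi f$ agrees almost everywhere with a convex function, then that function is the maximum of the affine pieces of $\Psi f$. The concave case is similar. So every weight of $\Psi$ agrees almost everywhere with a piecewise linear function. Replacing the weights by these functions gives a scheme and does not increase $\mathrm{err}$.

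We may thus assume that $\Psi$ is continuous, that it is piecewise linear or interpolating, and that each continuous convex function has a convex or concave image.

*Case 1: all these images are convex.* If $\Psi$ is piecewise linear, Lemma 3 completes the proof.

Suppose that $\Psi$ is interpolating. Then $xM=x$ on $\mathcal B$ and $bM\in\operatorname{conv}\mathcal B$, so $M^2=M$. For convex $f$ and $c\in\operatorname{conv}\mathcal B$, we have

$$\Psi f(c)=\min\Big\{\sum_x\lambda_xf(x)\ :\ \lambda\in\Delta(\mathcal B),\ \sum_x\lambda_xx=c\Big\}.$$

Here "$\ge$" holds because the weights at $c$ are feasible, and "$\le$" holds because $\Psi f$ is convex and agrees with $f$ on $\mathcal B$. Thus $\Psi'f(b)=\Psi f(bM)$ defines a scheme to which Lemma 3 applies.

Jensen's inequality for the convex function $\Psi f$ gives $\Psi f\ge\Psi'f$, so part (ii) transfers to $\Psi$. If $M$ is invertible, then $M=I$ and $\Psi=\Psi'$, so part (i) transfers too. Otherwise, two beliefs with disjoint supports have the same image under $M$. The linear function giving the mass of one of these supports then shows that $\mathrm{err}\ge1/2$.

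*Case 2: some continuous convex $f_0$ has a nonconvex image.* Then $g_0=-\Psi f_0$ is convex and not affine. Let $f$ and $\Psi f$ be convex. The values of $t\in[0,1]$ for which $\Psi(tf+(1-t)f_0)$ is convex, and those for which it is concave, form two nonempty closed sets that cover $[0,1]$. They meet at some $t>0$, where the image is affine. Hence

$$\Psi f=L(f)\,g_0+\text{affine},\qquad L(f)\ge0 .\tag{6}$$

Define the convexity gap

$$\delta_T(g)=\frac1{|T|}\sum_{i\in T}g(e_i)-g(\bar b_T).$$

For $T=\{1,2\}$ and $T'=\{1,3\}$, we have $\delta_T(f_T)=1/2$ and $\delta_{T'}(f_T)=0$. If $\mathrm{err}<1/8$, then $\delta_T(\Psi f_T)>1/4>\delta_{T'}(\Psi f_T)$. In particular, $\Psi f_T$ is not concave, and (6) gives $\delta_T(g_0)>\delta_{T'}(g_0)$. Exchanging $T$ and $T'$ yields a contradiction. Thus $\mathrm{err}\ge1/8$.

For large $n$, put $k=\lceil\sqrt n\rceil$ and $m=\lfloor n/k\rfloor$. Let

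$$\ell(T)=1-\frac1k\sum_{i\in T}\Psi f_T(e_i).$$

For each $i\in T$, we have $1-f_T(b)\le\sum_{j\in T\setminus\{i\}}b(j)$. So $\ell(T)$ has mean at most $k/n$ over uniformly random $k$-element sets. Drawing $m$ disjoint such sets at random, we obtain a family of at least $m/2$ disjoint sets with $\ell(T)\le2k/n$.

We claim that one of them has $\delta_T(\Psi f_T)\le2/m$. This is immediate if some $\Psi f_T$ is concave. Otherwise, (6) applies to all of them. By disjointness, the sum $h=\sum(f_T-1)$ over the family takes values in $[-1,0]$. For the set $T$ with the smallest $L(f_T)$, it follows that

$$\tfrac m2\,\delta_T(\Psi f_T)\le\delta_T(\Psi h)\le1 .$$

This proves the claim. Hence

$$\Psi f_T(\bar b_T)-f_T(\bar b_T)\ge1-\frac{2k}n-\frac2m-\frac1k=1-O(n^{-1/2}).\qquad\square$$

## Necessity of the Assumptions

Proposition 1 fails for $n=2$, where linear interpolation on a fine grid preserves convexity. The scheme must also be fixed before the game. If the weights may depend on $V^\star$, then a maximizer and a minimizer of $V^\star$ suffice to interpolate it exactly. Finally, part (a) does not extend to all continuous schemes.

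**Proposition 5.** *For every $n$ and $\varepsilon>0$, there is a scheme with smooth weights such that every $n$-state game satisfies $\mathcal V^\star=\overline{\mathcal V}^\star$ and $\|\tilde V-V^\star\|_\infty\le\varepsilon/(1-\gamma)^2$.*

*Proof.* Assume $\varepsilon<1$ and put $\theta=\varepsilon/3$. Let $Z$ have a smooth density with compact support in the interior of $B$, and define $Sh(b)=\mathbb E\{h((1-\theta)b+\theta Z)\}$. The arguments of $h$ lie in a compact interior set $K$, and $\|\nabla^2Sh\|=O(\sup_K|h|)$. Constants here may depend on $n$, $\theta$, and $Z$.

Let $\mathcal I$ be barycentric interpolation on a triangulation of mesh $\omega\le\theta$ in total variation. With $\delta_{\mathcal S}$ as above, define

$$\Phi f(b)=(1-\theta)\,S\mathcal If(b)+\theta\big(f(\bar b_{\mathcal S})+\|b\|_2^2\,\delta_{\mathcal S}(f)\big).$$

This is a scheme, and it moves each belief by at most $\varepsilon$ in expected total variation.

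Let $f$ be convex. After subtracting the affine function that matches $f$ at the vertices, we have $-n\delta_{\mathcal S}(f)\le f\le0$. So the adjusted function is $O(\delta_{\mathcal S}(f))$-Lipschitz near $K$, and $|\mathcal If-f|=O(\omega\,\delta_{\mathcal S}(f))$ on $K$. Since $Sf$ is convex, the Hessian of $\Phi f$ is at least $(2\theta-O(\omega))\,\delta_{\mathcal S}(f)$ times the identity. For small $\omega$, the scheme therefore preserves convexity.

If $\mathcal V$ extends to a convex function, then $Q_{\mathcal V}$ is linear in $\mu_1$, and convex and continuous in the joint law $x(s)\mu_2(a^2\mid s)$. The minimax theorem gives $H\mathcal V=\overline H\mathcal V$. This vector again extends to a convex function of $x$. Iterating from $0$ proves that $\mathcal V^\star=\overline{\mathcal V}^\star$.

The function $V^\star$ satisfies the Shapley equation and is $(1-\gamma)^{-1}$-Lipschitz in total variation (Horák et al. 2023). Thus $\|\Phi V^\star-V^\star\|_\infty\le\varepsilon/(1-\gamma)$, and the error bound follows from the contraction property. □

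## Discussion of the Results

- *The threshold is asymptotically optimal.* Every scheme has $\mathrm{err}\le1$. Interpolating from the $n$ vertices, which amounts to revealing the state, has linear-programming backups and $\mathrm{err}=1-1/n$. Within our two classes, adding any number of representative beliefs improves this by only $o(1)$, unless the aggregate games become NP-hard.
- *The difficulty is specific to games.* If Player 2 has one action, the aggregate problem is a finite Markov decision problem for every scheme.
- *Aggregation creates the difficulty.* Replace $\Phi\mathcal V$ by the lower convex hull of the values on the uniform grid of resolution $\rho$. The backups are then linear programs, as in HSVI (Horák et al. 2023), and the contraction argument above gives error $O(n/(\rho(1-\gamma)^2))$. So for fixed $n$ and $\gamma$, the original game can be approximated within any $\kappa$ in time polynomial in its size and $1/\kappa$. Under the hypotheses of Prop. 1, its aggregate game cannot, unless P = NP.
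- *The results are worst-case.* The hard games have growing sets of actions and observations. The constant $\kappa$ in Prop. 1 may be small, although Prop. 2 gives the exact scale for two-state nearest-neighbor aggregation.

## Conclusion

We have shown that, with at least three states, a fixed piecewise affine or continuous interpolating scheme cannot make belief aggregation both accurate and tractable in one-sided POSGs. Below an error threshold that tends to the trivial bound, its aggregate games can fail to have a value and its backups are NP-hard. Weights that adapt to the current values, such as those of the lower convex hull, avoid this obstruction. The optimal threshold for three states and the exact order of its distance from $1$ for large $n$ remain open.

## References

Aguilera, N.; and Morin, P. 2009. On Convex Functions and the Finite Element Method. *SIAM Journal on Numerical Analysis*, 47(4). arXiv:0804.1780.

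Arora, S.; and Safra, S. 1998. Probabilistic Checking of Proofs: A New Characterization of NP. *Journal of the ACM*, 45(1): 70–122.

Berman, P.; and Karpinski, M. 1999. On Some Tighter Inapproximability Results. In *Proceedings of ICALP*, 200–209.

Bertsekas, D. 2012. *Dynamic Programming and Optimal Control: Vol. II*. Athena Scientific, 4th edition.

Cheng, Y.; Cheung, H. Y.; Dughmi, S.; Emamjomeh-Zadeh, E.; Han, L.; and Teng, S.-H. 2015. Mixture Selection, Mechanism Design, and Signaling. In *Proceedings of FOCS*.

Choné, P.; and Le Meur, H. 2001. Non-Convergence Result for Conformal Approximation of Variational Problems Subject to a Convexity Constraint. *Numerical Functional Analysis and Optimization*, 22: 529–547.

Hammar, K.; and Alpcan, T. 2026. Scalable Solutions to Zero-Sum Partially Observable Stochastic Games Through Belief Aggregation with Approximation Guarantees.

Horák, K.; Bošanský, B.; Kovařík, V.; and Kiekintveld, C. 2023. Solving Zero-Sum One-Sided Partially Observable Stochastic Games. *Artificial Intelligence*, 316: 103838.

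Horodecki, M.; and Horodecki, P. 1999. Reduction Criterion of Separability and Limits for a Class of Distillation Protocols. *Physical Review A*, 59: 4206–4216.

Li, Y.; Hammar, K.; and Bertsekas, D. 2025. Feature-Based Belief Aggregation for Partially Observable Markov Decision Problems. arXiv:2507.04646.

Lovejoy, W. S. 1991. Computationally Feasible Bounds for Partially Observed Markov Decision Processes. *Operations Research*, 39(1): 162–175.

Tsitsiklis, J. N.; and Van Roy, B. 1996. Feature-Based Methods for Large Scale Dynamic Programming. *Machine Learning*, 22: 59–94.
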